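# Asymptotically Optimal Zero-Error Non-Adaptive Group Testing on Arbitrary Cluster Formation Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noiseless, zero-error, non-adaptive group testing in the model of Arasli and Ulukus, where a single patient zero infects one node of a known cluster formation tree. We ask which features of the tree decide the minimum number of tests $T^*$, and we determine $T^*$ for every tree up to a factor $1+O(1/\log T^*)$. Counting the result vectors of each Hamming weight below each node gives a lower bound $W$. We prove that $T^*\le W+O(W/\log W)$, and we construct trees whose gap has this order. Hence the weight condition that Arasli and Ulukus state as sufficient is not sufficient, but it is correct to first order. We also give an efficiently computable formula for $T^*$ with the same accuracy and, for each fixed $\epsilon>0$, a randomized polynomial-time construction with at most $(1+\epsilon)T^*$ tests. Finally, we consider trees on $n$ individuals in which every cluster holds at most a fixed fraction $\alpha<1$ of its parent. The worst such tree needs $(c(\alpha)+o(1))\log_2 n$ tests for an explicit constant $c(\alpha)$, which equals 1 exactly when $\alpha\le 1/4$.

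## 1 Introduction

Group testing, which goes back to Dorfman [1], finds the infected members of a population by testing pools of samples. A pool is positive when it contains an infected individual. In a non-adaptive design all pools are fixed in advance, and in a zero-error design the results must always determine the infected set. The classical theory, surveyed in [2, 3], treats all infected sets of a given size alike.

More recent work uses the structure of the population. [4] considers a population divided into families. [5] allows an arbitrary family $E$ of possible infected sets of size at most $d$ and achieves $O(d\log|E|)$ tests; see also [6]. It also shows that computing the optimum is NP-hard, and that approximating it within $1+\epsilon$, for small $\epsilon$, is as hard as a well-known graph coloring problem.

The work closest to ours is that of Arasli and Ulukus [7]. There the possible infected sets are the nodes of a *cluster formation tree*, so $d$ may be as large as the population. For a tree with $\lambda$ nodes and height $h$, [7] proves the converse $\max\{h,\lceil\log_2\lambda\rceil\}$, proposes a condition on Hamming weights for achievability, and analyzes the complete binary tree. Optimal constructions for general trees, and their complexity, are left open.

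A related parameter is the least dimension of a Boolean lattice into which a poset has an injective order-preserving map. [8] proves that computing it is NP-hard, asks whether it can be approximated efficiently, and remarks that it appears unstudied even for trees. The bounds given there are $\max\{h,\log_2\lambda\}$ and roughly $h+h\log_2(\lambda/h)$. Maps that also preserve incomparability define a different parameter, studied in [9].

We ask what determines the number of tests for a given tree. Height and size do not, since trees that agree in both can differ by a factor approaching 2. Our answer is that, to first order, the only obstacle is a shortage of vectors of some weight below some node. Our contributions, all for one patient zero and noiseless tests, are as follows.

- Every weight assignment that passes this count yields a test matrix with only a lower-order number of extra tests (Theorem 1).
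- The order of this excess is the best possible (Theorem 2).
- To the same accuracy, the optimum is a maximum over the leaves of a one-dimensional recursion (Theorem 3). This gives a randomized approximation scheme, which also answers the question of [8] for rooted trees.
- For trees whose clusters shrink by at least a fixed factor at each split, we find the exact worst-case leading constant (Theorem 4).

Several ideas are borrowed. The labeling viewpoint and the weight condition come from [7]. Similar counts of reachable vectors appear for write-once memories [10]. Dividing a tree into nearly regular subtrees is a device of Bourgain [11] and of Keleti and Shmerkin [12]. Our tail estimate uses the moment method in the manner of [13].

## 2 System Model

A cluster formation tree $\mathcal F=\{F_1,\dots,F_f\}$ is a sequence of partitions of $[n]$, each refining the previous one and each occurring with positive probability. A uniformly chosen patient zero infects its cluster in the realized partition. The possible infected sets are therefore the distinct clusters. We call them *nodes* and denote their set by $\mathcal V$.

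We assume that $r=[n]$ is a node, so that $\mathcal V$ is a rooted tree under inclusion. Adding $r$ costs at most one test: its result vector agrees with that of at most one other node, and we can test an individual outside that node.

Our achievability proofs use only that the nodes are nonempty and pairwise nested or disjoint. We call any such family containing $r$ a *tree*. It comes from a cluster formation tree exactly when every non-leaf node is the union of its children. Logarithms are to base 2 unless a base is shown.

**Table 1: Nomenclature.**

| Symbol | Meaning |
|---|---|
| $\lambda$ | number of nodes, at most $2n$ |
| $d(v)$, $h$ | depth of $v$, with $d(r)=0$; largest depth |
| $y(v)$ | set of positive tests when $v$ is infected |
| $T^*$ | minimum number of tests |
| $N_w(a,k)$ | number of nodes $u\subsetneq a$ with $w(u)=k$ |
| $W$, $G$ | weight bound; profile bound |

We identify the columns of a $T\times n$ test matrix with subsets of $[T]$, so that $y(v)$ is the union of the columns of the members of $v$. Following [7], the matrix is *$\mathcal F$-separable* if the sets $y(v)$ are distinct, and $T^*$ is the least number of rows of such a matrix. The two-step algorithms of [7] that sample at a level $F_m$ are covered by truncating the tree at $F_m$. One more test then detects the case in which no sampled individual is infected.

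A *weight function* is a map $w:\mathcal V\to\mathbb Z_{\ge0}$ that strictly decreases from parent to child. For $K\ge1$, it is *$K$-admissible* if

$$N_w(a,k)\le K\binom{w(a)}{k}\qquad\text{for all nodes } a \text{ and all } 0\le k<w(a). \tag{1}$$

The case $K=1$ is the weight condition of [7, Section 4], read with non-strict inequalities. Let $W$ be the least value of $w(r)$ over all 1-admissible $w$.

For a separable matrix, $w(v)=|y(v)|$ is 1-admissible. Also, summing (1) at the root gives $\lambda\le 2^W$. Therefore

$$\max\{h,\lceil\log\lambda\rceil\}\le W\le T^*. \tag{2}$$

## 3 Motivating Example

Both inequalities in (2) can be strict.

First, let $h\ge3$ and take a path $v_0,\dots,v_{h-1}$ starting at the root. Give $v_{h-1}$ two leaf children and every other $v_i$ one leaf child. Then attach $2^h$ further leaves in one of two places.

- *At $v_0$:* Here $h+1$ tests suffice. Give the $h+1$ original leaves distinct singletons, and give the new leaves distinct unused sets.
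- *At $v_{h-1}$:* Now (1) with $K=1$ forces $w(v_{h-1})\ge h+1$, so $W\ge2h$.

The left side of (2) equals $h+1$ in both cases. Thus the position of the branching matters.

Second, let $n=11$, let the root split into $\{1,\dots,5\}$ and $\{6,\dots,11\}$, and let these split into singletons. Give the root weight 4, its children weight 3, and the two groups of leaves the weights $2,2,2,1,1$ and $2,2,2,1,1,0$. This assignment is 1-admissible, so $W=4$.

However, four tests do not suffice. Each child of the root misses some test, so some pair of tests lies in neither of their result sets. Only 10 sets of size at most 2 remain for the 11 leaves.

The count overlooks the overlap between the sets available to different branches. In the next section we find how costly this overlap can be.

## 4 Proposed Algorithm and Analysis

We begin with achievability. We allow (1) to fail by a large factor, since this freedom is needed later.

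**Theorem 1.** *There is an absolute constant $t_0$ such that the following holds for all $t\ge t_0$. Suppose that a tree has $\lambda\le2^t$ nodes and a $K$-admissible weight function $w$ with $w(r)\le t$ and $K\le2^{t^{2/3}}$. Then*

$$T^*\le w(r)+\frac{47t}{\log t}. \tag{3}$$

*In particular, every tree with $W\ge t_0$ satisfies $W\le T^*\le W+47W/\log W$.*

**Proof:** The last statement follows from (2) and (3) with $t=W$ and $K=1$. To prove (3), take $t$ large and put

$$D=t^{1/10},\qquad s=\lceil 6t/\log t\rceil .$$

Mark one child of each non-leaf node as its *first child*. Lemma 2 in the Appendix gives a weight function $w'$ with $w'(r)\le w(r)+10t/\log t$, under which every first child weighs exactly one less than its parent, and

$$N_{w'}(a,z-j)\le\min\Big\{2D^j,\ (z+1)K\binom zj\Big\},\qquad z=w'(a),\quad 1\le j\le z. \tag{4}$$

Set $\omega=w'+6s$ and $T=\omega(r)$. Then $T$ is at most the right side of (3), and $T\le2t$.

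*The algorithm.* Put $y(r)=[T]$. Visit the other nodes in a fixed order in which parents precede children and first children precede their siblings. Let $u$ be the current node and $p$ its parent, and write $x=\omega(p)$ and $k=\omega(u)$.

1. If at least $\frac{2s}{x}\binom xk$ of the $k$-subsets of $y(p)$ are already in use, declare failure.
2. The *candidates* are the $k$-subsets of $y(p)$. If $u$ is not a first child, keep only those that contain the element of $y(p)$ omitted by the first child.
3. Choose $y(u)$ uniformly among the unused candidates.

There are at least $\binom{x-1}{k-1}=\frac kx\binom xk$ candidates. Hence Step 3 has more than $\frac{k-2s}{x}\binom xk>0$ options.

Suppose that the algorithm does not fail. Give each individual the column $y(v)$, where $v$ is the smallest node containing that individual. By induction from the leaves, the union of the columns in each node $v$ is $y(v)$. Indeed, if $v$ has at least two children, the first child and any sibling cover $y(v)$. Otherwise some member of $v$ lies in no child and has column $y(v)$. The labels are distinct, so the matrix is separable. It remains to show that failure is unlikely.

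*Bias of the choices.* For $x>k\ge6s$ define

$$\gamma(x,k)=\prod_{i=k+1}^{x}\frac{i}{i-3s}.$$

Since $\frac{x}{k-2s}=\frac{k+1}{k-2s}\prod_{i=k+2}^{x}\frac{i}{i-1}\le\gamma(x,k)$, Step 3 selects any given set with probability at most $\gamma(x,k)/\binom xk$, whatever the history. The factors $\gamma$ multiply along a path, in the sense that $\gamma(x,k)\gamma(k,l)=\gamma(x,l)$.

For $6s\le k<\omega(a)$, write $j=\omega(a)-k$ and $z=w'(a)$, and define

$$\rho(a,k)=N_\omega(a,k)\,\frac{\gamma(\omega(a),k)}{\binom{\omega(a)}{k}}=\frac{N_{w'}(a,z-j)}{\binom{z+3s}{j}}.$$

The last denominator is at least $(3s/j)^j$, and also at least $\binom zj(1+3s/z)^j$. As $z\le2t$, (4) gives $\rho(a,k)\le\rho_j$, where

$$\rho_j=\min\Big\{2\Big(\frac{Dj}{3s}\Big)^j,\ (2t+1)K\Big(1+\frac{9}{\log t}\Big)^{-j}\Big\}.$$

The first expression is $t^{-0.9j+o(1)}$ for $j=1,2,3$, and it decreases in $j$ on $1\le j\le t^{3/4}$. The second is below $t^{-3}$ for $j>t^{3/4}$. Consequently

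$$\rho_1\le t^{-0.8},\qquad \sum_{2\le j\le 2t}\rho_j\le t^{-1.6}. \tag{5}$$

*Crowding of a fixed set.* Fix $S\subseteq[T]$ and $k$ with $6s\le k<x=|S|$, and put $B=\binom xk$. Let $Y$ be the number of nodes that have received a $k$-subset of $S$ when the algorithm stops. We bound the factorial moment $\mathbb E[Y(Y-1)\cdots(Y-s+1)]$.

An *$i$-configuration* consists of an ordered tuple $(u_1,\dots,u_i)$ of distinct nodes of weight $k$, together with a labeling $\phi$ of the set $A$ formed by the root, these nodes, and their ancestors. We require that $\phi$ be injective, that $\phi(r)=[T]$, that $|\phi(v)|=\omega(v)$, that each label lie in its parent's label, and that $\phi(u_l)\subseteq S$ for all $l$. The *mass* of the configuration is

$$\prod_{v\in A\setminus\{r\}}\frac{\gamma(\omega(p_v),\omega(v))}{\binom{\omega(p_v)}{\omega(v)}},$$

where $p_v$ is the parent of $v$. By the chain rule, the mass bounds the probability that the algorithm assigns $\phi$ on all of $A$. Let $\Sigma_i$ be the total mass of the $i$-configurations. Then $\Sigma_0=1$, and the factorial moment is at most $\Sigma_s$.

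Fix an $i$-configuration with $i<s$. A further node $u$ of weight $k$ lies outside $A$. Let $a$ be its lowest ancestor in $A$. We sum over all nested labelings of the path from $a$ to $u$ that end inside $S$, ignoring injectivity for the new labels. Successive uniform choices of subsets end in a uniform $k$-subset of $\phi(a)$. So the new factors in the mass sum to

$$\gamma(\omega(a),k)\binom{|S\cap\phi(a)|}{k}\Big/\binom{\omega(a)}{k}.$$

Summing over $u$, all extensions together multiply the mass by at most

$$\sum_{a\in A:\ \omega(a)>k}\rho(a,k)\binom{|S\cap\phi(a)|}{k}. \tag{6}$$

The set $A$ has at most $s$ nodes of each weight. By (5), the terms with $\omega(a)\ge k+2$ contribute at most $st^{-1.6}B\le t^{-0.6}B$.

For the terms with $\omega(a)=k+1$, the binomial coefficients in (6) sum to at most $2B$:

- If $x\ge k+2$, their sum is at most $s(k+1)\le\binom{k+2}{2}\le B$.
- If $x=k+1$, injectivity allows at most one $a$ with $\phi(a)=S$. Every other coefficient is at most 1, so the sum is at most $B+s\le2B$.

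These terms therefore contribute at most $2t^{-0.8}B$. Thus $\Sigma_{i+1}\le2t^{-0.6}B\,\Sigma_i$, and $\Sigma_s\le(2t^{-0.6}B)^s$.

Since $B\ge x$, the event $Y\ge2sB/x$ implies $Y-s\ge sB/x$. Markov's inequality and $x/s\le\log t$ give

$$\mathbb P\Big(Y\ge\frac{2sB}{x}\Big)\le\Big(\frac{2t^{-0.6}x}{s}\Big)^s\le t^{-s/2}\le2^{-3t}.$$

Failure implies this event for one of at most $T2^T$ pairs $(S,k)$. So the algorithm fails with probability at most $2t\,2^{-t}<1/2$. ∎

Next, we show that the error term cannot be reduced. The construction repeats the overlap of Section 3 many times.

**Theorem 2.** *There are cluster formation trees with arbitrarily large $W$ for which*

$$T^*\ge W+\frac{W}{200\log W}.$$

**Proof:** Let $t$ be a large multiple of 20, and put $p=\lceil\log t\rceil$, $R=\lfloor t/(100p)\rfloor$ and $H=Rp$. The top $H$ levels consist of $R$ rounds of $p$ levels each. Within a round, the numbers of children per node are

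$$t/2,\quad 9t/10,\quad 2,\ \dots,\ 2 .$$

From each node of depth $H$, start a path with $t/2$ edges. Give each node of this path except the last one an extra leaf child. Give the last node $\binom{t/2}{t/4}-1$ leaf children, called *terminal leaves*. The leaves are the individuals.

*Upper bound on $W$.* Give the terminal leaves weight $t/4$, and give every other node $v$ weight $t+H-d(v)$. Let $\nu_j$ be the largest product of $j$ consecutive terms in the periodic sequence of branching numbers. Then $\nu_j<\binom tj$ for $1\le j\le H+1$:

- We have $\nu_1=0.9t$ and $\nu_2=0.45t^2$.
- For $3\le j\le p$, we have $\nu_j\le2^jt^2<(t/j)^j$.
- For $p<j\le H+1$, we have $\nu_j\le2^jt^{4j/p}\le32^j<(t/j)^j$.

Let $a$ have depth $H-i$ with $i\ge0$, so that its weight is $t+i$. The estimates above verify (1) for its descendants at distance $j\le i+1$. For $i+1\le j\le i+t/2$, the number of descendants is constant and $\binom{t+i}{j}\ge\binom{t+i}{i+1}$. The number of terminal leaves is at most $32^H2^{t/2}\le2^{0.55t}<\binom{t}{t/4}$.

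A non-leaf node $a$ of depth greater than $H$ has two descendants of each weight in $[t/2,w(a))$, and fewer than $\binom{t/2}{t/4}$ terminal leaves. So (1) holds everywhere with $K=1$, and $W\le t+H$.

*Lower bound on $T^*$.* Consider a separable matrix with $T\le1.1t$ rows. Let $a$ start a round, and put $x=|y(a)|$. Suppose that all $0.45t^2$ grandchildren of $a$ have result sets of size $x-2$. Then each child omits a single element of $y(a)$, and these elements form a set $J$ of size $t/2$. The grandchildren omit distinct pairs that meet $J$. The number of such pairs is

$$\binom{|J|}{2}+|J|(x-|J|)<\frac{tx}{2}-\frac{t^2}{8}\le0.425t^2,$$

a contradiction. Hence some grandchild omits at least three elements.

Following such a grandchild in every round, we reach the last node $v$ of a path with $|y(v)|\le T-H-R-t/2$. Its terminal leaves force $|y(v)|\ge\log\binom{t/2}{t/4}\ge t/2-\log t$. Therefore

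$$T\ge t+H+R-\log t.$$

This inequality also holds when $T>1.1t$. The theorem follows because $R\sim t/(100\log t)$ and $t/2\le W\le1.01t$. ∎

The weights in this proof satisfy (1) strictly. So the sufficiency claim in [7, Section 4] fails under either reading of its inequalities.

The definition of $W$ still involves all weight functions on the tree. We now replace it with a one-dimensional problem. Put

$$t=2(h+\lceil\log\lambda\rceil),\qquad L=\lceil\sqrt t\,\rceil,\qquad \kappa=L\log(t+1). \tag{7}$$

A node $v$ lies in *block* $\lceil d(v)/L\rceil$, which is at most $L$. An *$i$-checkpoint* is a node of block $i$ that is a leaf or has depth $iL$. The path to a leaf $z$ of block $q$ passes through checkpoints $r=z_0,z_1,\dots,z_q=z$.

The *profile* $\mathbf b=(b_1,\dots,b_q)$ of $z$ is defined for $i=q,q-1,\dots,1$ in turn. Count the $i$-checkpoints below $z_{i-1}$ that contain a leaf of block $q$ with the same entries $b_{i+1},\dots,b_q$ as $z$. Let $b_i$ be the logarithm of this count, rounded down.

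Let $\mathcal V_{\mathbf b}$ consist of the leaves with profile $\mathbf b$ and their ancestors. If two leaves of block $q$ below the same $(i-1)$-checkpoint agree in the entries after $i$, then they agree in entry $i$, then in entry $i-1$, and so on. This gives the following regularity property for $1\le i\le q$.

> **(R)** Below each $(i-1)$-checkpoint of $\mathcal V_{\mathbf b}$, the number of $i$-checkpoints of $\mathcal V_{\mathbf b}$ lies in $[2^{b_i},2^{b_i+1})$.

Write $e_i=b_1+\dots+b_i$, so that $e_q\le\log\lambda$ by (R). Put $L_i=L$ for $i<q$ and $L_q=0$. For $0\le k\le x$, with $0\log0=0$, let

$$\Phi(x,k)=x\log x-k\log k-(x-k)\log(x-k).$$

This is $x$ times the binary entropy of $k/x$. It is concave, homogeneous of degree one, and nondecreasing in $x$. For integers,

$$\log\binom xk\le\Phi(x,k)\le\log\binom xk+\log(x+1). \tag{8}$$

Call nonnegative integers $x_0,\dots,x_q$ *feasible* for $\mathbf b$ if

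$$x_{j-1}-x_j\ge L_j\quad\text{and}\quad\Phi(x_i,x_j)\ge e_j-e_i-\kappa\qquad(0\le i<j\le q). \tag{9}$$

Let $G(\mathbf b)$ be the least $x_0$ in a feasible sequence. Let $G$ be the maximum of $G(\mathbf b)$ over the profiles of all leaves.

**Theorem 3.** *For every tree for which $t$ in (7) exceeds an absolute constant,*

$$G\le W\le T^*\le G+\frac{48t}{\log t}\le G+\frac{240\,G}{\log G}.$$

**Proof:** Apply Lemma 3 of the Appendix with $\delta_i=L_i+b_i/2$ and $k_i=b_i/2$. It gives

$$G\le h+\log\lambda+2L\le t-2L-1. \tag{10}$$

*Converse.* By (10), we may assume $W\le t$. Take a 1-admissible $w$ with $w(r)=W$, and fix a profile $\mathbf b$. By (R), we can prune $\mathcal V_{\mathbf b}$ until each $(i-1)$-checkpoint has exactly $2^{b_i}$ $i$-checkpoints below it.

Each remaining leaf determines the sequence of weights of its checkpoints. There are at most $(t+1)^q\le2^\kappa$ such sequences. Hence one sequence $(x_0,\dots,x_q)$ is shared by at least a fraction $2^{-\kappa}$ of these leaves. Clearly $x_0=W$ and $x_{j-1}-x_j\ge L_j$.

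Fix $i<j$. In the pruned tree, all $j$-checkpoints have equally many leaves. So at least a fraction $2^{-\kappa}$ of them have weight $x_j$ and lie below an $i$-checkpoint of weight $x_i$. By averaging, some node of weight $x_i$ has at least $2^{e_j-e_i-\kappa}$ descendants of weight $x_j$. Now (1) and (8) imply (9), and so $G\le W$.

*Achievability for one profile.* Fix a feasible sequence for $\mathbf b$ with $x_0\le G$. Extend $x_i$ and $e_i$ to piecewise linear functions $x(\sigma)$ and $e(\sigma)$ on $[0,q]$. Then

$$\Phi(x(\sigma),x(\sigma'))\ge e(\sigma')-e(\sigma)-\kappa\qquad(0\le\sigma\le\sigma'\le q). \tag{11}$$

Indeed, the integer grid cuts this region into squares and triangles. On each piece, the left side minus the right side is concave, and it is nonnegative at the corners.

For $v\in\mathcal V_{\mathbf b}$ in block $i$, count the $i$-checkpoints of $\mathcal V_{\mathbf b}$ contained in $v$. Let $\beta(v)$ be the logarithm of this count, rounded down. For $i\ge1$, (R) gives $0\le\beta(v)\le b_i$. Define

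$$\sigma(v)=i-\beta(v)/b_i,\qquad \xi_{\mathbf b}(v)=x(\sigma(v)),$$

where $\sigma(v)=i$ if $i=0$ or $b_i=0$. Then $e(\sigma(v))=e_i-\beta(v)$, and $\sigma$ is nondecreasing down every path.

Let $u\subseteq a$ be nodes of $\mathcal V_{\mathbf b}$ in blocks $j$ and $i$, respectively. Their depths differ by at most $(j-i+1)L$. If $j>i$, then $\xi_{\mathbf b}(a)-\xi_{\mathbf b}(u)\ge x_i-x_{j-1}\ge(j-i-1)L$. If $j=i$, this difference is nonnegative. In both cases,

$$\xi_{\mathbf b}(a)-\xi_{\mathbf b}(u)\ge d(u)-d(a)-2L. \tag{12}$$

By (R), the node $a$ contains at most $2^{L+1+e_j-e(\sigma(a))}$ of the $j$-checkpoints of $\mathcal V_{\mathbf b}$. Consider the nodes of $\mathcal V_{\mathbf b}$ below $a$ that have the same depth and the same $\beta$ as $u$. They are disjoint, and each contains at least $2^{\beta(u)}$ of these checkpoints. By (11), their number is at most

$$2^{L+1+e(\sigma(u))-e(\sigma(a))}\le2^{L+1+\kappa+\Phi(\xi_{\mathbf b}(a),\,\xi_{\mathbf b}(u))}. \tag{13}$$

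*Combining the profiles.* Define

$$\xi(v)=\max_{\mathbf b:\ v\in\mathcal V_{\mathbf b}}\xi_{\mathbf b}(v),\qquad w(v)=\max_{u\in\mathcal V:\ u\subseteq v}\big(\lceil\xi(u)\rceil+d(u)-d(v)\big).$$

This $w$ is a weight function. Each $\mathcal V_{\mathbf b}$ is closed under taking ancestors, so (12) gives $\xi\le w\le\xi+2L+1$. In particular, $w(r)\le G+2L+1\le t$.

Fix $a$ and $k$. For each $u\subsetneq a$ with $w(u)=k$, choose a profile $\mathbf b$ attaining $\xi(u)$. Group these nodes by $(\mathbf b,d(u),\beta(u))$. There are at most $(t+2)^{L+2}$ groups, and (13) bounds the size of each. Moreover,

$$\Phi(\xi_{\mathbf b}(a),\xi(u))\le\Phi(w(a),\xi(u))\le\Phi(w(a),k)+O(L\log t).$$

The last step holds because $|k-\xi(u)|\le2L+1$, and $z\log z$ varies by $O(L\log t)$ on any subinterval of $[0,t]$ of that length.

By (8), $w$ is therefore $K$-admissible with $K=2^{O(\sqrt t\log t)}\le2^{t^{2/3}}$. Theorem 1 gives $T^*\le G+48t/\log t$. Finally, $T^*\ge t/4$ by (2). Hence $t/5\le G\le t$ for large $t$, which gives the last inequality. ∎

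Theorem 3 and (10) show that $T^*\le(1+o(1))(h+\log\lambda)$ as $\lambda\to\infty$. Thus the converse of [7] is always within a factor $2+o(1)$ of the optimum. By Section 3, the constant 2 cannot be lowered.

**Complexity:** Every step of the achievability proof can be carried out efficiently.

**Lemma 1.** *The number $G$ is computable in polynomial time. For each fixed $\epsilon>0$, a randomized algorithm with expected running time polynomial in $n$ always outputs a separable matrix with at most $(1+\epsilon)T^*$ rows.*

**Proof:** At most $\lambda$ profiles occur, and they are computed directly from their definition. Given $\mathbf b$ and $x_0$, choose $x_1,x_2,\dots$ in turn, each as large as (9) permits given the earlier terms. Increasing the earlier terms only relaxes the constraints on $x_j$. By induction, this greedy sequence dominates every feasible sequence starting at $x_0$, so it exists whenever one does. Trying $x_0=0,1,\dots$ finds $G(\mathbf b)$ in $O(t)$ attempts. Here $t=O(n)$, and after exponentiation each comparison involves integers with $O(t\log t)$ bits.

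The weights in Theorem 3 and Lemma 2 are explicit. In Step 3 of the algorithm, at least $2/3$ of the candidates are unused, so rejection sampling is efficient. We restart on failure. Since $T^*\ge\max\{G,t/4\}$, this proves the claim when $t$ exceeds a constant depending on $\epsilon$.

Otherwise $\lambda$ is bounded. We merge individuals that have the same smallest node and use exhaustive search. ∎

Given a rooted tree viewed as a poset, associate with each vertex the set consisting of that vertex and its descendants. The result maps of separable matrices for this family are exactly the injective order-preserving maps into $2^{[T]}$. So Lemma 1 also approximates the parameter of [8] within $1+\epsilon$ for all rooted trees.

## 5 Balanced Cluster Formation Trees

For $0<\alpha<1$, call a cluster formation tree with root $[n]$ *$\alpha$-balanced* if $|u|\le\alpha|v|$ whenever $u$ is a child of $v$. The splits may be unequal and may vary from node to node. With $g=\lfloor1/\alpha\rfloor$, define

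$$M(\theta)=g\alpha^\theta+(1-g\alpha)^\theta,\qquad c(\alpha)=\sup_{\theta\ge1}\frac{\theta}{\log\big(1+1/M(\theta)\big)}. \tag{14}$$

Since $M(\theta)\le\alpha^{\theta-1}$, the supremum is finite. As $\theta$ ranges over $[1,\infty)$, so does $1/M(\theta)$.

**Required number of tests:** The profile bound can be evaluated for this family.

**Theorem 4.** *Fix $0<\alpha<1$. As $n\to\infty$, the maximum of $T^*$ over all $\alpha$-balanced trees on $n$ individuals is $(c(\alpha)+o(1))\log n$.*

**Proof:** We first prove achievability. By convexity, the children $u$ of a node $v$ satisfy $\sum_u|u|^\theta\le M(\theta)|v|^\theta$ for all $\theta\ge1$.

Fix a profile $\mathbf b$. Put $v_0=r$, and let $v_i$ be a smallest $i$-checkpoint of $\mathcal V_{\mathbf b}$ below $v_{i-1}$. By (R),

$$2^{b_i}|v_i|^\theta\le M(\theta)^{L_i}|v_{i-1}|^\theta.$$

For $i<q$ this follows by iterating the convexity bound $L$ times. For $i=q$ it follows from the disjointness of the checkpoints.

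Let $X_i=c(\alpha)\log(|v_{i-1}|/|v_i|)$. Substituting $z=1/M(\theta)$ and using (14), we get

$$b_i+L_i\log z\le X_i\log(1+z)\qquad\text{for all }z\ge1. \tag{15}$$

Letting $z\to\infty$ shows that $L_i\le X_i$. Put $\delta_i=\max\{L_i,X_i/2\}$ and $k_i=X_i-\delta_i$. Taking $z=\delta_i/k_i$ in (15), or the limit if $k_i=0$, gives $b_i\le\Phi(X_i,k_i)$. Lemma 3 now yields

$$G(\mathbf b)\le\sum_iX_i+2L\le c(\alpha)\log n+2L.$$

For fixed $\alpha$ we have $t=O(\log n)$, and $T^*$ is bounded when $t$ is bounded. So Theorem 3 gives $T^*\le c(\alpha)\log n+O(\log n/\log\log n)$.

For the converse, note that $|y(v)|\le T-d(v)$ in a separable matrix. Hence, for $z\ge1$, we have the Kraft-type inequality

$$\sum_v z^{d(v)}\le\sum_{S\subseteq[T]}z^{T-|S|}=(1+z)^T. \tag{16}$$

Fix $\theta\ge1$, $z>1/M(\theta)$, and a large constant $n_0\ge1/\alpha$. Split each cluster $v$ with $|v|\ge n_0$ into $g$ parts of size $\lfloor\alpha|v|\rfloor$, one part of size $\lfloor(1-g\alpha)|v|\rfloor$ if this is positive, and singletons for the remaining individuals. Smaller clusters are leaves.

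This tree is $\alpha$-balanced. For $n_0$ large, every split satisfies $z\sum_u|u|^\theta\ge|v|^\theta$. By induction and (16),

$$n^\theta\le\sum_{\text{leaves }v}z^{d(v)}|v|^\theta\le n_0^\theta(1+z)^{T^*}.$$

Thus $T^*\ge\theta\log(n/n_0)/\log(1+z)$. Let $n\to\infty$, then let $z\downarrow1/M(\theta)$, and take the supremum over $\theta$. ∎

**Comparison:** On $\alpha$-balanced trees, the converse of [7] is at most $c_0(\alpha)\log n+2$, where $c_0(\alpha)=\max\{1,1/\log(1/\alpha)\}$. We claim that

$$c(\alpha)>c_0(\alpha)\quad\text{if}\quad\frac14<\alpha<\frac{\sqrt5-1}{2},\qquad c(\alpha)=c_0(\alpha)\quad\text{otherwise}. \tag{17}$$

The ratio in (14) equals 1 at $\theta=1$ and tends to $1/\log(1/\alpha)$ as $\theta\to\infty$. So $c\ge c_0$, and three observations complete the proof.

- If $\alpha\le1/4$, then $1+1/M(\theta)\ge1+4^{\theta-1}\ge2^\theta$. Hence $c(\alpha)=1$.
- If $\alpha>1/4$, the distribution $(\alpha,\dots,\alpha,1-g\alpha)$ has at most four atoms and entropy below 2. The derivative of the denominator in (14) at $\theta=1$ is half this entropy. Hence $c(\alpha)>1$.
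- If $\alpha>1/2$, the ratio exceeds $1/\log(1/\alpha)$ exactly when $\big(\frac{\alpha^2}{1-\alpha}\big)^\theta+\alpha^\theta<1$. This holds for some $\theta\ge1$ exactly when $\alpha^2<1-\alpha$.

The exponentially split trees of [7] are $1/2$-balanced. The proof of the bound $\frac43(\log n+1)$ given there relies on the sufficiency claim that Theorem 2 disproves. Since $c(1/2)<4/3$, Theorem 4 shows that the bound is nevertheless valid for large $n$, and that it extends to every $1/2$-balanced tree.

## 6 Numerical Results

Table 2 evaluates (14) to three decimal places. The entries are limiting constants, not simulation results. The value $c(1/2)=1.2938\ldots$ also occurs for two writes to a write-once memory [10].

**Table 2: Worst-case tests per $\log n$ for $\alpha$-balanced trees.**

| $\alpha$ | $1/4$ | $1/3$ | $0.4$ | $1/2$ | $0.55$ | $2/3$ |
|---|---|---|---|---|---|---|
| $c(\alpha)$ | 1 | 1.036 | 1.056 | 1.294 | 1.311 | 1.710 |
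| $c_0(\alpha)$ | 1 | 1 | 1 | 1 | 1.159 | 1.710 |

## 7 Conclusions

For one patient zero and noiseless tests, we determined the zero-error non-adaptive cost of every cluster formation tree to first order. The cost is given by counting Hamming weights, with a worst-case error of order $W/\log W$, and a matrix of nearly optimal size can be found in expected polynomial time. When every cluster is at most a quarter of its parent, $(1+o(1))\log n$ tests suffice. This is asymptotically the cost of finding a single infected individual, and no larger fraction gives this guarantee.

Our guarantees are asymptotic. The constant $t_0$ in our proof is very large, and we make no claim about performance on small populations. We have not determined the complexity of computing $T^*$ exactly.

## 8 Appendix

**Lemma 2.** *Let $w$ be $K$-admissible, let $D\ge2$, and mark a first child of each non-leaf node. There is a weight function $w'$ that satisfies (4) and $w'(r)\le w(r)+\log_D\lambda$, and under which each first child weighs one less than its parent.*

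**Proof:** Let $\ell(v)$ be the number of leaves contained in $v$. Put $\eta(v)=\lfloor\log_D\ell(v)\rfloor$ and $w_1=w+\eta$, which is a weight function.

If $u\subsetneq a$ and $w_1(u)=k$, then $0\le k-w(u)\le\eta(a)$. By Vandermonde's identity,

$$N_{w_1}(a,k)\le K\sum_i\binom{w(a)}{i}\binom{\eta(a)}{k-i}=K\binom{w_1(a)}{k}. \tag{18}$$

If $u\subsetneq a$ and $w_1(u)=w_1(a)-j$, then $\eta(a)-\eta(u)\le j-1$, so $\ell(u)>\ell(a)/D^j$. Nodes of equal weight are disjoint, and therefore

$$N_{w_1}(a,w_1(a)-j)\le D^j. \tag{19}$$

Let $\tau(u)$ be the lowest node at or above $u$ that is not a first child. Define

$$w'(u)=w_1(\tau(u))-\big(d(u)-d(\tau(u))\big).$$

Then $w_1(u)\le w'(u)\le w_1(\tau(u))$ and $w'(r)=w_1(r)$. Each first child weighs one less than its parent. Any other child $u$ of $p$ has $w'(u)=w_1(u)<w_1(p)\le w'(p)$. So $w'$ is a weight function.

Fix $a$, and put $z=w'(a)$ and $k=z-j$. The map $\tau$ is injective on the nodes $u\subsetneq a$ with $w'(u)=k$. At most one of them has $\tau(u)=\tau(a)$. All the others satisfy

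$$\tau(u)\subsetneq a,\qquad k\le w_1(\tau(u))<w_1(a)\le z. \tag{20}$$

By (19) and (20), $N_{w'}(a,k)\le1+D+\dots+D^j\le2D^j$.

If $k\ge z/2$, then (18) and (20) give $N_{w'}(a,k)\le1+K\sum_{k\le i<z}\binom zi$. If $k<z/2$, then (18) and $w_1(u)\le k$ give $N_{w'}(a,k)\le K\sum_{i\le k}\binom zi$. By the unimodality of the binomial coefficients, each bound is at most $(z+1)K\binom zk$. ∎

**Lemma 3.** *Let $\mathbf b=(b_1,\dots,b_q)$ be a profile. If real numbers $\delta_i\ge L_i$ and $k_i\ge0$ satisfy $\Phi(\delta_i+k_i,k_i)\ge b_i$ for all $i$, then*

$$G(\mathbf b)\le\sum_i(\delta_i+k_i)+2L.$$

**Proof:** The function $\Psi(\delta,k)=\Phi(\delta+k,k)$ is nondecreasing in both arguments. It is concave and homogeneous, hence superadditive. Put $x_j=\sum_l\lceil k_l\rceil+\sum_{l>j}\lceil\delta_l\rceil$. Then $x_{j-1}-x_j\ge L_j$, and for $i<j$,

$$\Phi(x_i,x_j)=\Psi(x_i-x_j,x_j)\ge\sum_{i<l\le j}\Psi(\delta_l,k_l)\ge e_j-e_i.$$

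So the sequence is feasible. Rounding adds at most $2q\le2L$ to $x_0$. ∎
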